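# Counting Clusters of Partially Observed Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many stable order-$n$ linear systems of bounded energy can be pairwise $\Delta$-separated in their first $L+1$ Markov parameters. Once the available memory $\tau$ exceeds a constant multiple of $n$, our upper and lower bounds agree up to a universal rescaling of $\Delta$. With $m$ inputs, $p$ outputs and small $\Delta$, the count is $\Delta^{-n(m+p)}(\tau/n)^{\lfloor n/2\rfloor}$, with an extra factor $\ln\tau$ for odd $n$. We also find the exact leading constant as $\Delta\to0$ at infinite horizon. For scalar systems, it is a sphere packing constant times the expected number of real degree-$n$ factors of a Gaussian power series.

## I. Introduction

When many data sources share a few underlying dynamics, their trajectories can be grouped and pooled. Rui and Dahleh [1] analyze this approach for $K$ partially observed linear models whose impulse responses are well separated. They observe that separation, unlike the linear independence required by tensor methods [2], does not force $K$ to be smaller than the dimension of the estimated Markov parameters. For models of bounded energy, however, separation still limits $K$. In this paper, we ask what that limit is.

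### A. Model

Consider real systems
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Neither the feedthrough nor the noise enters the separation condition of [1]. We therefore identify a model with the sequence $g=(CA^tB)_{t\ge0}$, and write
$$\|g\|_L^2=\sum_{t=0}^L\|g_t\|_F^2,\qquad \|g\|=\|g\|_{L=\infty}.$$

*a) Clusters of Linear Systems:* Fix $\rho\in(0,1]$. Let $\mathcal S$ be the set of models with $\|g\|\le1$ that have a strictly stable $n$-dimensional realization of spectral radius at most $\rho$. As in [1], cluster models are *$\Delta$-separated* if $\|g-h\|_L>\Delta$ for any two of them.

*b) Problem Statement:* Determine $K(\Delta)$, the largest size of a $\Delta$-separated subset of $\mathcal S$.

### B. Overview of Contributions

An order-$n$ model has $n(m+p)$ parameters, so one expects $K(\Delta)$ to scale as $\Delta^{-n(m+p)}$. The difficulty lies in the remaining factor. The set $\mathcal S$ is curved, it is singular where the order drops, and it grows without bound as poles approach the unit circle.

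Our contributions are the following.

- We determine $K(\Delta)$ up to a universal rescaling of $\Delta$, uniformly in $n$, $m$ and $p$ (Theorem IV.1). No assumption is made on pole gaps, normality or Hankel singular values.
- We express the volume element of $\mathcal S$ through the two Gramians. This gives the exact asymptotics of $K(\Delta)$ (Theorem IV.2).
- For scalar systems, we show that this volume distributes the poles exactly as a Gaussian power series distributes its polynomial factors (Theorem IV.3).

### C. Related Work

*1) Metric entropy of linear systems:* Sharp results are known for decaying impulse responses with no constraint on the order [3], [4]. For scalar systems of order $n$, the VC dimension at horizon $L$ lies between the orders $n\ln(L/n)$ and $n\ln L$ [5].

The best upper bound on $K$ that we know of comes from the covering theorem for polynomial images in [6]. It gives
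$$\ln K\le n(m+p)\ln(1/\Delta)+O\big(n(m+p)\ln(Lmp)\big).$$
We remove the logarithm that multiplies $m+p$, and we show that the coefficient of $\ln(L/n)$ at small $\Delta$ is exactly $\lfloor n/2\rfloor$.

*2) Geometry of systems and random zeros:* The Riemannian structure on order-$n$ systems is used in [7], [8]. Resultants appear in the information matrix of scalar ARMAX models in [9].

The case $n=1$ of Theorem IV.3 is the arc length formula of Edelman and Kostlan [10]. Correlations of zeros of Gaussian power series were computed in [11], and for real coefficients in [12]. We use their device of conditioning by a Blaschke factor. To our knowledge, the multivariable volume formula and the link to random zeros for $n\ge2$ are new.

*3) Sources of our methods:* Expansions in powers of a Blaschke product come from [13]. The proof of Proposition V.2 uses the Green's formula argument of Wolff and Uchiyama, in the form found in [14]. Lemma VII.1 is a Euclidean variant of Haussler's packing lemma [15]. The lower bound combines Ingham's window argument with the Gilbert–Varshamov construction.

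## II. Setup

### A. Notation

The letter $c$ denotes a universal positive constant that may vary from line to line, and $\lesssim$, $\gtrsim$, $\asymp$ hide only such constants. A prime denotes the transpose of a matrix or the derivative of a function. The volume of the unit ball of $\mathbb R^d$ is $\beta_d$. Set
$$\nu=n(m+p),\qquad k=\lfloor n/2\rfloor,\qquad \tau=\min\Big\{L,\frac1{1-\rho}\Big\},\qquad M=\tau/n.$$
The Gramians are $P=\sum_tA^tBB'A'^t$ and $Q=\sum_tA'^tC'CA^t$.

### B. Assumptions

We allow $L=\infty$ or $\rho=1$, but require the *memory* $\tau$ to be finite. Separation is an open condition, so restricting to a dense subset of $\mathcal S$ does not change $K(\Delta)$. In particular, it makes no difference whether realizations must be minimal, as they are in [1].

### C. Coordinates and Poles

A generic realization is controllable from its first input. It is then similar to one of the form
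$$A=A_q,\qquad B=[\,e_1\ \ B_2\,],\qquad C\in\mathbb R^{p\times n}.\tag{1}$$
Here $q$ is monic of degree $n$, and $A_q$ is multiplication by $z$ modulo $q$ in the basis $1,\dots,z^{n-1}$. The $\nu$ parameters $(q,B_2,C)$ are determined by $g$ when $(C,A)$ is observable.

The *poles* $a_1,\dots,a_n$ are the eigenvalues of $A$, with multiplicity. For $a,z$ in the unit disc, let
$$b_a(z)=\frac{z-a}{1-\bar az},\qquad \kappa(a,z)=1-|b_a(z)|^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2}.$$
We identify a scalar sequence with its generating function in the Hardy space $H^2$. For $b=\prod_{i=1}^n b_{a_i}$, the space
$$\mathcal K_b=H^2\ominus bH^2=\Big\{r\big/\textstyle\prod_i(1-\bar a_iz):\deg r<n\Big\}$$
contains every entry of $g$.

A pole $a_i$ is *isolated* if $\sum_{l\ne i}\kappa(a_l,a_i)\le1/2$. Such a pole is simple. It contributes a mode $(R_ia_i^t)_t$ to $g$, with energy $E_i=\|R_i\|_F^2/(1-|a_i|^2)$.

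Finally, let $\mathcal Z$ be the grid whose level $s$, for integers $0\le s\le\log_2\tau$, consists of the points $(1-2^{-s})e^{\mathrm i\pi l/2^s}$, $l\in\mathbb Z$. It has at most $4\tau$ points, of which $O(\ln\tau)$ are real. A pole $a$ with $|a|\le1-1/\tau$ and $2^{-s-1}<1-|a|\le2^{-s}$ is rounded to a nearest point $\hat a$ of level $s$, with conjugates rounded to conjugates. Since $|a-\hat a|\lesssim1-|a|\asymp1-|\hat a|$,
$$\kappa(a,z)\asymp\kappa(\hat a,z)\quad\text{for all }z.\tag{2}$$

## III. Algorithm

The upper bound comes from a procedure that labels each model so that models with the same label are within $\Delta$ of each other. We state it for $L=\infty$ and $\Delta\le1$. Let $\epsilon_0\le1/10$ be a small universal constant, let $J$ be a large universal integer, and put $j=\lfloor\epsilon_0^2\Delta^2k\rfloor$.

1. **Prune.** If at least half of the poles are isolated, delete the $2j$ isolated modes of least energy, together with their conjugates.
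2. **Round.** Round the remaining poles to $\mathcal Z$. Call the resulting multiset $\{\hat a_i\}$ the *pattern*, and put $\hat b=\prod_ib_{\hat a_i}$.
3. **Compress.** Apply the orthogonal projection $\Pi$ onto $\mathcal K_{\hat b^{2J}}$ to each entry of the pruned model.
4. **Quantize.** Fix a maximal $\Delta/8$-separated subset of
$$\{\Pi h: h\text{ is a real model with this pattern},\ \|h\|\le2\}.$$
The label consists of the pattern and a point of this subset nearest to the compressed model.

The procedure is a counting device, and we make no claim about its running time.

## IV. Results

### A. Bounds at a Fixed Separation

**Theorem IV.1.** *For $0<x\le1$, define*
$$\Phi(x)=x^{-n(m+p)}\Big(\frac\tau n\Big)^{k-\lfloor x^2k\rfloor}(\ln\tau)^{\,n-2k}.$$
*There is a universal constant $c_*\ge1$ such that, for all $n,m,p\ge1$, all $\tau\ge c_*n$ and all $0<\Delta\le1/c_*$,*
$$\Phi(c_*\Delta)\le K(\Delta)\le\Phi(\Delta/c_*).$$

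The proof is in Section V.

### B. Exact Asymptotics

**Theorem IV.2.** *Let $L=\infty$ and $\rho<1$. In the coordinates (1), the $\nu$-dimensional volume induced by $\|\cdot\|$ is*
$$d\mathrm{Vol}=\frac{(\det P)^{p/2}(\det Q)^{m/2}}{\det(I-A\otimes A)}\,dq\,dB_2\,dC.\tag{3}$$
*If $\delta_\nu$ is the optimal sphere packing density of $\mathbb R^\nu$, then*
$$\lim_{\Delta\to0}(\Delta/2)^\nu K(\Delta)=\delta_\nu\,\mathrm{Vol}(\mathcal S)/\beta_\nu.$$

**Theorem IV.3.** *Let $m=p=1$, and let $f(z)=\sum_{t\ge0}\xi_tz^t$ have independent real standard Gaussian coefficients. For every Borel set $\mathcal Q$ of monic real polynomials of degree $n$ with all roots in the open unit disc,*
$$\mathrm{Vol}\{g:\|g\|\le1,\ q\in\mathcal Q\}=\beta_{2n}\,\mathbb E\,\#\{q\in\mathcal Q: q\text{ divides }f\}.$$
*In particular, let $Z_r$ and $Z_c$ count the real zeros and the conjugate pairs of nonreal zeros of $f$ in $|z|\le\rho<1$. Then, for $L=\infty$,*
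$$\lim_{\Delta\to0}(\Delta/2)^{2n}K(\Delta)=\delta_{2n}\,\mathbb E\sum_{i=0}^k\binom{Z_c}{i}\binom{Z_r}{n-2i}.$$

These theorems are proved in Sections VII-E and VII-F.

### C. Interpretation of Results

*a) Decoupling channels and memory:* When $\Delta^2\ln(\tau/n)\le m+p$, Theorem IV.1 reads
$$\ln K=n(m+p)\ln\frac1\Delta+k\ln\frac\tau n+(n-2k)\ln\ln\tau+O(n(m+p)).$$
The memory terms do not involve $m$ or $p$. A conjugate pair of poles has about $\tau$ distinguishable positions, while a real pole has only about $\ln\tau$. At coarser separations, the weakest modes can no longer be located, which accounts for the term $\lfloor x^2k\rfloor$.

*b) Clusters of positive width:* A maximal separated set is a cover. Hence every population in $\mathcal S$ splits into at most $K(\delta)$ clusters of radius $\delta$ in $\|\cdot\|_L$, and some populations need at least $K(2\delta)$.

*c) Effective dimension:* For $n\ge2$, Theorem IV.1 and the inequalities of Dudley and Sudakov show that the squared Gaussian width of $\mathcal S$ at horizon $L$ is of order $n(m+p)+n\ln(\tau/n)$. For unconstrained Markov parameters, it is of order $mp(L+1)$.

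*d) Scope:* We do not prove matching bounds at fixed $\Delta$ when $\tau<c_*n$. Theorems IV.2 and IV.3 hold for all $n$ and all $\rho<1$.

## V. Proof of Theorem IV.1

For the upper bound, we may assume $L=\infty$ and $\rho=1-1/\tau$. This is immediate if $\tau=1/(1-\rho)$. If $\tau=L$, replace each $A$ by $(1-1/L)A$. Energies do not increase, and distances remain larger than $(1-1/L)^L\Delta\ge\Delta/4$. We now bound the effect of each step of Section III.

*a) Number of patterns:*

**Proposition V.1.** *Let $M\ge4$. Pruning moves each $g\in\mathcal S$ by at most $\Delta/4$, and the pruned models have at most $c^nM^{k-j}(\ln\tau)^{n-2k}$ patterns.*

*b) Effect of compression:* The next bound does not depend on the number of poles or on how they crowd together.

**Proposition V.2.** *Suppose the poles of $g$, and likewise those of $h$, can be listed so that $\kappa(a_i,z)\le c_0\kappa(\hat a_i,z)$ for all $i$ and $z$. Then, for every integer $J\ge1$,*
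$$\|(I-\Pi)(g-h)\|\le5\sqrt{c_0/J}\,\|g-h\|.$$

*c) Number of labels per pattern:*

**Proposition V.3.** *For fixed $J$, each separated set in Step 4 has at most $(c/\Delta)^\nu$ points.*

By (2), we can fix a universal $J$ such that $\|g-h\|\le2\|\Pi(g-h)\|$ for models with the same pattern. Consider two models with the same label. Their compressed versions are within $\Delta/4$, so their pruned versions are within $\Delta/2$, and the models themselves are within $\Delta$. Thus $K(\Delta)$ is at most the number of labels:
$$K(\Delta)\le(c/\Delta)^\nu M^{k-j}(\ln\tau)^{n-2k}.$$
This is at most $\Phi(\Delta/c_*)$ for large $c_*$.

*d) A large separated family:*

**Proposition V.4.** *Let $0<x\le1$, and let $M$ exceed a universal constant. Then $\mathcal S$ contains at least $c^\nu\Phi(x)$ models whose pairwise distances in $\|\cdot\|_L$ are $\gtrsim x$.*

Taking $x$ to be a large constant multiple of $\Delta$, and then enlarging $c_*$, gives the lower bound. ∎

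The four propositions are proved in Sections VII-A to VII-D.

## VI. Examples

*Low orders.* Fix $m$, $p$ and a small $\Delta$, and let $\rho=1$. As $L\to\infty$, the number of possible clusters grows like $\ln L$, $L$, $L\ln L$ and $L^2$ for $n=1,2,3,4$, respectively. From order three on, separation therefore allows more clusters than the $mp(L+1)$ allowed by linear independence.

*An explicit constant.* For $n=m=p=1$, the density (8) below equals $1/(\pi(1-a^2))$. Since $\delta_2=\pi/\sqrt{12}$, at infinite horizon
$$K(\Delta)\sim\frac{2}{\sqrt3\,\Delta^2}\ln\frac{1+\rho}{1-\rho}\qquad(\Delta\to0).$$

## VII. Appendix

### A. Counting Patterns

*Proof of Proposition V.1.*

*a) Pruning error:* Let $I$ index the isolated poles. For $i\in I$, we have $\prod_{l\ne i}|b_{a_l}(a_i)|^2\ge1/2$. For points with this property, the theorem of Shapiro and Shields [16] gives the following equivalent bounds, for all $u\in H^2$ and all scalars $\gamma_i$:
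$$\sum_{i\in I}(1-|a_i|^2)|u(a_i)|^2\lesssim\|u\|^2,\qquad \Big\|\sum_{i\in I}\gamma_i(a_i^t)_t\Big\|^2\lesssim\sum_{i\in I}\frac{|\gamma_i|^2}{1-|a_i|^2}.$$

Let $b=\prod_{l=1}^nb_{a_l}$, and apply the first bound entrywise to $u(z)=b(z)C(zI-A)^{-1}B$. This function is analytic in the disc, has norm at most one, and satisfies $u(a_i)=b'(a_i)R_i$. Since $|b'(a_i)|^2\ge\frac12(1-|a_i|^2)^{-2}$, we obtain $\sum_IE_i\lesssim1$.

If $|I|\ge n/2$, the energies of the deleted modes therefore sum to $O(j/n)$. By the second bound, the pruning error is $O(\sqrt{j/n})=O(\epsilon_0\Delta)$. This is at most $\Delta/4$ for small $\epsilon_0$.

*b) Patterns of a given size:* A pattern is a conjugation-invariant multiset in $\mathcal Z$. Summing over all such multisets gives
$$\sum M^{-\text{size}/2}\le(1-M^{-1})^{-2\tau}(1-M^{-1/2})^{-O(\ln\tau)}\le e^{4n+O(\sqrt n)}.$$
Hence, for every $d\ge0$,
$$\#\{\text{patterns of size at most }d\}\le c^nM^{d/2}.\tag{4}$$
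A pattern of odd size is a real point together with a pattern of even size. So there are at most $c^nM^{k-j}(\ln\tau)^{n-2k}$ patterns of size at most $n-2j$. This covers all models if $j=0$, and all models with $|I|\ge n/2$.

*c) Crowded patterns:* Suppose $j\ge1$ and $|I|<n/2$. Color each real pole and each conjugate pair red or blue, independently and uniformly. Let $S$ be the set of red poles $a$ such that
$$\kappa(\bar a,a)+\sum_{a_l\text{ blue}}\kappa(a_l,a)\ge1/4.$$
A non-isolated pole $a$ is red with probability $1/2$. Independently, with probability at least $1/2$, the blue poles carry at least half of $\sum\kappa(a_l,a)$, taken over the poles colored independently of $a$. When both events occur, $a\in S$. Thus some coloring has $|S|\ge n/8$, and $S$ is closed under conjugation.

By (4), the poles outside $S$ have at most $c^nM^{7n/16}$ patterns. Fix one. By (2), the poles in $S$ round into
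$$\mathcal Z'=\Big\{z\in\mathcal Z:\kappa(\bar z,z)+\sum_{a_l\notin S}\kappa(\hat a_l,z)\ge c\Big\}.$$

We bound $|\mathcal Z'|$ level by level. With $h=2^{-s}$ and $\eta=1-|a|$,
$$\sum_{z\in\text{level }s}\kappa(a,z)\lesssim\sum_{l\in\mathbb Z}\frac{\eta h}{(\eta+h)^2+l^2h^2}\lesssim1,\qquad \sum_{z\in\text{level }s}\kappa(\bar z,z)\lesssim\sum_{l\in\mathbb Z}\frac1{1+l^2}\lesssim1.$$
Each level thus contains $O(n)$ points of $\mathcal Z'$. The levels with $2^s\le n$ contain $O(n)$ points in total, so $|\mathcal Z'|\lesssim n\ln M$.

There are at most $\binom{|\mathcal Z'|+n}{n}\le(c\ln M)^n$ multisets of size at most $n$ in $\mathcal Z'$. Using $\ln M\le32M^{1/32}$, we find at most $c^nM^{15n/32}$ crowded patterns. Finally, $j\ge1$ implies $k\ge100$, and $j\le k/100$. Hence $15n/32\le k-j$. ∎

### B. Bounding the Compression Error

*Proof of Proposition V.2.* Let $b$ be the Blaschke product formed from the poles of both models. Each entry $f$ of $g-h$ lies in $\mathcal K_b$. Put $w=\hat b^J$ and $\lambda=J/(2c_0)$. We have
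$$1-|b|^2\le2c_0\sum_i\kappa(\hat a_i,\cdot),\qquad |\hat b|^2\le\exp\Big(-\sum_i\kappa(\hat a_i,\cdot)\Big).$$
It follows that $\varphi=e^{-\lambda(1-|b|^2)}$ satisfies $|w|^2\le\varphi\le1$, and
$$\partial\bar\partial\varphi=(\lambda+\lambda^2|b|^2)|b'|^2\varphi\ge\lambda|wb'|^2.$$

Let $d\mu=\frac2\pi\ln\frac1{|z|}\,dx\,dy$ on the disc. Green's formula says that the mean of a smooth function $U$ on the circle is $U(0)+\int\partial\bar\partial U\,d\mu$. For $u$ analytic near the closed disc,
$$\partial\bar\partial(e^\varphi|u|^2)=e^\varphi\big(|u|^2\partial\bar\partial\varphi+|u'+u\,\partial\varphi|^2\big)\ge\lambda|wb'u|^2.$$
Taking $U=e^\varphi|u|^2$ and then $U=|u|^2$ gives
$$\int|wb'u|^2d\mu\le\frac e\lambda\|u\|^2,\qquad\int|u'|^2d\mu\le\|u\|^2.\tag{5}$$

Because $f\in\mathcal K_b$, the boundary function $f_1=b\bar f$ extends analytically to the disc, with $f_1(0)=0$ and $\|f_1\|=\|f\|$. For any polynomial $u$, Green's formula with $U=(wu)(wf_1)\bar b$ gives
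$$\langle w^2u,f\rangle=\int\big[(wu)'\,wf_1+wu\,(wf_1)'\big]\overline{b'}\,d\mu.$$
By Cauchy–Schwarz and (5), its modulus is at most $2\sqrt{e/\lambda}\,\|u\|\|f\|$. The range of $I-\Pi$ is $w^2H^2$, and $2\sqrt{2e}<5$, so the claim follows. ∎

### C. Packing Within a Pattern

**Lemma VII.1.** *Let $X$ be a subset of a Euclidean space, and let $d\ge1$. Suppose that any $H\ge d$ affine functions take at most $(c_1H/d)^d$ sign vectors on $X$. Then a finite $\epsilon$-separated subset of $X$ with diameter at most $R\ge\epsilon$ has at most $(c_2R/\epsilon)^d$ points, where $c_2$ depends only on $c_1$.*

*Proof.* Call the subset $Y$, and rescale so that $\epsilon=1$. With closed balls, let
$$\Lambda=\max_{y\in Y,\ r\ge1}\frac{|Y\cap B(y,r)|^{1/d}}r\ge1.$$
Fix a maximizer $(y,r)$ and put $Y_0=Y\cap B(y,r)$. It suffices to bound $\Lambda$.

Draw $H=\lceil2\pi rd\ln(4\Lambda)\rceil$ independent affine functions $x\mapsto\langle\xi,(x-y,r)\rangle$, with $\xi$ standard Gaussian. For $x,\tilde x\in Y_0$, the sine of the angle between $(x-y,r)$ and $(\tilde x-y,r)$ is at least $\|x-\tilde x\|/(2r)$. Each function separates the two points with probability equal to this angle divided by $\pi$. So they share a sign vector with probability at most $(4\Lambda)^{-d\|x-\tilde x\|}$.

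Group the other points by their distance from $x$. The expected number that share its sign vector is at most
$$\sum_{i\ge1}(\Lambda(i+1))^d(4\Lambda)^{-di}\le\sum_{i\ge1}2^{-di}\le1.$$
For some draw, the squared sizes of the sign classes therefore sum to at most $2|Y_0|$. By Cauchy–Schwarz, there are at least $|Y_0|/2$ classes. Hence
$$(\Lambda r)^d=|Y_0|\le2\big(8c_1r\ln(4\Lambda)\big)^d.$$
This gives $\Lambda\le16c_1\ln(4\Lambda)$, which bounds $\Lambda$. ∎

*Proof of Proposition V.3.* We may assume the pattern has size $n$, since smaller patterns give smaller exponents. Let $\omega=\prod_i(1-\hat a_iz)^{2J}$, a real polynomial. The functions $z^t/\omega$ with $0\le t<2Jn$ form a basis of the range of $\Pi$, and entrywise
$$\langle g,z^t/\omega\rangle=C\omega(A)^{-1}A^tB.$$
Thus $\Pi g$ is a fixed linear function of the first $2Jn$ Markov parameters of another $n$-dimensional realization. Let $X$ be the image, under this linear function, of all realizations of the form (1). Every $\Pi g$ lies in the closure of $X$. After a small perturbation of the separated set, it suffices to verify the hypothesis of Lemma VII.1 for $X$ with $d=\nu$.

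Introduce the variables $s_t=e_n'A_q^te_1$ for $0\le t<(2J+2)n$. They are determined by $q$ through the equations
$$s_0=\dots=s_{n-2}=0,\qquad s_{n-1}=1,\qquad s_{t+n}+\sum_{u<n}q_us_{t+u}=0.$$
The rows $e_n'A_q^u$ with $u<n$ form a basis, so we can write row $i$ of $C$ as $\sum_u\gamma_{iu}e_n'A_q^u$. Indexing the rows of $B$ from zero, we get
$$(CA^tB)_{il}=\sum_{u,v<n}\gamma_{iu}B_{vl}\,s_{t+u+v}.$$
Affine functions on $X$ are therefore polynomials of degree at most three in $(q,s,\gamma,B_2)$. These variables range over a $\nu$-dimensional variety defined by quadratics in $\mathbb R^N$, where $N=\nu+(2J+2)n\lesssim\nu$.

By [17], if a real variety of dimension $\nu$ in $\mathbb R^N$ is defined in degree at most three, then $H$ polynomials of degree at most three take at most
$$3\cdot5^{N-1}\sum_{i\le\nu}4^i\binom Hi$$
sign vectors on it. For $H\ge\nu$, this is at most $(cH/\nu)^\nu$. ∎

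### D. Constructing Separated Models

*Proof of Proposition V.4.* Put $\ell=\lfloor\tau\rfloor$. It suffices to separate the models in $\|\cdot\|_\ell$ and to bound their energies by a universal constant, since we can then rescale. Parts a) to c) are omitted if $n=1$.

*a) Oscillating modes:* For $\zeta=(s-3,\alpha-2,v,w)$ in the unit ball $\mathbb B$ of $\mathbb C\times\mathbb C\times\mathbb C^{p-1}\times\mathbb C^{m-1}$, set
$$R=\alpha\begin{bmatrix}1\\v\end{bmatrix}\begin{bmatrix}1\\w\end{bmatrix}',\qquad\phi_\zeta(y)=Re^{-sy}.$$
Write $|\phi|_*=\|\phi(0)\|_F+\|\phi'(0)\|_F$. Reading off the first row and column shows that $|\phi_\zeta|_*\asymp1$ and $|\phi_\zeta-\phi_{\tilde\zeta}|_*\gtrsim\|\zeta-\tilde\zeta\|$.

Take a grid of frequencies in $[\pi/3,2\pi/3]$ with spacing $\Gamma/\ell$, where $\Gamma$ is a large constant. For a set $S$ of $k$ grid frequencies and parameters $\zeta_\theta\in\mathbb B$, define
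$$g_t=\frac2{\sqrt{k\ell}}\,\mathrm{Re}\sum_{\theta\in S}e^{\mathrm i\theta t}\phi_{\zeta_\theta}(t/\ell).$$
This is a real model of order $2k$. Its poles have modulus at most $e^{-2/\ell}\le\rho$.

*b) Near orthogonality:* For a smooth, rapidly decaying $\psi$, two summations by parts give
$$\Big|\frac1\ell\sum_{t\in\mathbb Z}e^{\mathrm i\theta t}\psi(t/\ell)\Big|\le\frac{\|\psi''\|_{L^1}}{\ell^2|1-e^{\mathrm i\theta}|^2}.\tag{6}$$
Expand $\sum_{t\in\mathbb Z}\chi(t/\ell)\|g_t\|_F^2$ over the frequencies $\pm\theta$, where $\chi\ge0$ is smooth, vanishes on $(-\infty,-1]$ and equals one on $[0,\infty)$. The diagonal terms total $O(1)$. By (6), the other terms total $O(\Gamma^{-2})$. Hence $\|g\|\lesssim1$.

For two such models, let $\psi_\theta=\phi_{\zeta_\theta}-\phi_{\tilde\zeta_\theta}$, with absent terms set to zero. Now take a fixed smooth bump $0\le\chi\le1$ supported in $[0,1]$. Each entry of $\psi_\theta$ solves a monic second-order linear differential equation with bounded constant coefficients. By compactness, applied entrywise,
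$$\|\psi_\theta\|_{C^2[0,1]}^2\asymp\int\chi\|\psi_\theta\|_F^2\asymp|\psi_\theta|_*^2.$$

Expand $\sum_t\chi(t/\ell)\|g_t-\tilde g_t\|_F^2$ as before. The diagonal terms are Riemann sums for these integrals, with relative error $O(1/\ell)$. By (6) and Schur's test, the other terms have relative size $O(\Gamma^{-2})$. Therefore
$$\|g-\tilde g\|_\ell^2\gtrsim\frac1k\sum_\theta|\psi_\theta|_*^2\gtrsim\frac1k\Big(|S\setminus\tilde S|+\sum_{\theta\in S\cap\tilde S}\|\zeta_\theta-\tilde\zeta_\theta\|^2\Big).\tag{7}$$

*c) Counting:* Form $k$ disjoint blocks of $N\asymp M$ grid frequencies, and let $S$ contain one frequency from each block. Put $i=\lfloor x^2k\rfloor$. A Hamming ball of radius $i$ contains at most $2^kN^i$ such sets. Greedy selection thus gives at least $2^{-k}N^{k-i}$ sets that pairwise differ in more than $x^2k$ blocks.

For each set, choose a maximal $x\sqrt k$-separated subset of $\mathbb B^k$. Since $\beta_d^{1/d}\asymp d^{-1/2}$, comparing volumes shows that it has at least $(c/x)^{2k(m+p)}$ points. By (7), this proves the proposition for even $n$.

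*d) One real mode:* For odd $n$, add a mode $R\,h(u)$, where
$$h(u)_t=\operatorname{sech}(u)\tanh^t(u),\qquad 0\le u\le\tfrac14\ln\ell.$$
Here $R$ has the form above, with $(\alpha-2,v,w)$ in the real unit ball. The pole is at most $1-\ell^{-1/2}\le\rho$. Since $\langle h(u),h(\tilde u)\rangle=\operatorname{sech}(u-\tilde u)$, the difference $\eta$ of two such modes satisfies
$$\|\eta\|\asymp\|R-\tilde R\|_F+\min\{1,|u-\tilde u|\}.$$
The tails of $h$ and $dh/du$ beyond time $\ell$ tend uniformly to zero in norm as $\ell\to\infty$. The same estimate therefore holds for $\|\eta\|_\ell$. This gives at least $(c/x)^{m+p}\ln\tau$ real modes at pairwise distance $\gtrsim x$.

It remains to combine the two families. The increments of each entry of $\eta$ change sign at most once. Its total variation on $[0,\ell]$ is thus at most four times its maximum modulus there. One summation by parts, followed by Cauchy–Schwarz and (7), gives
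$$|\langle g-\tilde g,\eta\rangle_\ell|\lesssim\frac{\|\eta\|_\ell}{\sqrt{k\ell}}\sum_\theta|\psi_\theta|_*\lesssim\sqrt{k/\ell}\,\|g-\tilde g\|_\ell\|\eta\|_\ell.$$
For large $M$, the resulting coefficient is at most $1/2$. All sums of one model from each family are then at pairwise distance $\gtrsim x$. ∎

### E. The Volume Element

*Proof of Theorem IV.2.*

*a) Jacobian:* Let $F=(zI-A)^{-1}$ and $\tilde q(z)=z^nq(1/z)$. Let $\Pi_-$ retain the negative powers of a Laurent series on the circle. We use the standard coprime inner factorization of a stable controllable pair [18]. There is a real rational $m\times m$ function $\Theta$, analytic on the closed disc and unitary on the circle, such that:

- $\det\Theta=\pm q/\tilde q$;
- $FB\Theta$ is analytic on the closed disc;
- the distance from a stable strictly proper $V$ to $\{C_1FB:C_1\in\mathbb R^{p\times n}\}$ is $\|\Pi_-(V\Theta)\|$.

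In the coordinates (1), $\dot A=-\dot q\,e_n'$. The derivative of the transfer function is
$$\dot CFB+CF(\dot AFB+\dot B).$$
The first term has squared norm $\operatorname{Tr}(\dot CP\dot C')$, so it contributes $(\det P)^{p/2}$ to the Jacobian. Only the component of the second term orthogonal to these directions matters. Write
$$(\dot AFB+\dot B)\Theta=[\,\dot q\ \ \dot B_2\,]\,U,\qquad U=\begin{bmatrix}-e_n'Fe_1&-e_n'FB_2\\0&I_{m-1}\end{bmatrix}\Theta.$$
The function $U=\sum_tU_tz^t$ is analytic on the closed disc. Since $e_n'Fe_1=1/q$, its determinant is $\pm1/\tilde q$.

Using $\Pi_-(z^tF)=FA^t$, we see that the orthogonal component has squared norm
$$\|CFB_1\|^2=\operatorname{Tr}(B_1'QB_1),\qquad B_1=\sum_tA^t[\,\dot q\ \ \dot B_2\,]U_t.$$
This quadratic form contributes $(\det Q)^{m/2}$. By triangularizing $A$, the map $[\,\dot q\ \ \dot B_2\,]\mapsto B_1$ has determinant
$$\prod_i\det U(a_i)=\pm\prod_{i,l}(1-a_ia_l)^{-1}=\pm\det(I-A\otimes A)^{-1}.$$
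Multiplying the three factors proves (3).

*b) Packing limit:* Apply Proposition V.2 with $\hat a_i=0$ and $c_0=(1+\rho)/(1-\rho)$. It shows that truncation at a large enough horizon multiplies all distances in $\mathcal S$ by factors in $[1-\epsilon,1]$.

Let $X$ be the closure of the set of truncated models in $\mathcal S$ that have an observable realization (1). It is a compact semialgebraic set of dimension $\nu$. Taking the closure adds only a set of lower dimension, so
$$(1-\epsilon)^\nu\mathrm{Vol}(\mathcal S)\le\mathrm{Vol}(X)\le\mathrm{Vol}(\mathcal S).$$

By the Yomdin–Gromov lemma [20], a compact semialgebraic set of dimension $\nu$ is a Lipschitz image of a bounded subset of $\mathbb R^\nu$. By [19], the $\Delta$-packing number of such a compact set is asymptotic to $\delta_\nu\mathrm{Vol}(X)/(\beta_\nu(\Delta/2)^\nu)$. Letting $\epsilon\to0$ completes the proof. ∎

### F. Poles and Gaussian Zeros

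*Proof of Theorem IV.3.* Fix $q$, with roots $a_i$, and put $b=q/\tilde q$. Let $G_q$ be the Gram matrix of $1/q,\dots,z^{n-1}/q$ on the circle. We show that $\mathrm{Vol}/\beta_{2n}$ and the expected number of divisors both have the density
$$(2\pi)^{-n/2}(\det G_q)^{1/2}\ \mathbb E\prod_{i=1}^n|f(a_i)|\tag{8}$$
with respect to $dq$.

We have $H^2=\mathcal K_b\oplus bH^2$, and $|q|=|\tilde q|$ on the circle. Hence
$$f=r/\tilde q+bf_1\tag{9}$$
in distribution. Here $r$ is a polynomial of degree less than $n$ with coefficient law $\mathcal N(0,G_q^{-1})$, and $f_1$ is an independent copy of $f$.

*a) Volume:* Write the transfer function as $r/q$. The change of variables $C\mapsto r$ has determinant $\pm1$, so $\det P=\det G_q$. The matrix $Q$ is the Gram matrix of the functions $(z^ir\bmod q)/q$, $0\le i<n$. Multiplication by $r$ modulo $q$ has determinant $\prod_ir(a_i)$, so $\det Q=\det G_q\prod_i|r(a_i)|^2$. Thus (3) becomes
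$$d\mathrm{Vol}=\det G_q\prod_i\Big|\frac{r(a_i)}{\tilde q(a_i)}\Big|\,dr\,dq.$$

The models with $q\in\mathcal Q$ form a cone of dimension $2n$. By polar coordinates, its volume inside the unit ball is
$$\beta_{2n}(2\pi)^{-n}\int e^{-\|g\|^2/2}\,d\mathrm{Vol},$$
where the integral is over the whole cone. Now $\|g\|^2=r'G_qr$, and (9) gives $f(a_i)=r(a_i)/\tilde q(a_i)$. Integrating over $r$ yields (8).

*b) Divisors:* The remainder $Y(q)=f\bmod q$ is a smooth Gaussian field with values in $\mathbb R^n$. Its zeros are the divisors of $f$. By (9), $Y(q)=(r/\tilde q)\bmod q$ is nondegenerate, and its density at zero is
$$(2\pi)^{-n/2}(\det G_q)^{1/2}\prod_i|\tilde q(a_i)|.$$

For a smooth Gaussian field with nondegenerate values, the zeros are almost surely nondegenerate. Their intensity is the density of $Y(q)$ at zero times $\mathbb E[\,|\det DY(q)|\mid Y(q)=0]$. This is the Kac–Rice formula [21, Theorem 6.2 and Proposition 6.5].

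Conditioning on $Y(q)=0$ sets $r=0$, so $f=qf_1/\tilde q$. Differentiating the division identity then gives $\dot Y=-(\dot qf_1/\tilde q)\bmod q$. Hence
$$|\det DY(q)|=\prod_i|f_1(a_i)/\tilde q(a_i)|.$$
The factors $\tilde q(a_i)$ cancel, and the intensity is again (8).

Finally, nondegeneracy for $n=1,2$ shows that the zeros of $f$ are almost surely simple. A real divisor of degree $n$ is therefore a choice of $i$ conjugate pairs and $n-2i$ real zeros. The last assertion now follows from Theorem IV.2. ∎
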